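\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{A Cube-Root Law for Graph Weight Sensitivity in\\ Laplacian Regularized Stratified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The edge weights of a Laplacian regularized stratified model (LRSM) are set by hand or learned from data, and are never known exactly. Cheng, Zhang, Agrawal and Boyd showed that an error in one weight can matter greatly when parameter scales and sample sizes are imbalanced. We ask how errors in all of the weights accumulate, and determine the worst case up to an absolute constant. Suppose there are $K$ strata, whose local objectives have condition number at most $\kappa$ and minimizers in a unit ball. Then multiplying the weights by factors in $[e^{-\epsilon},e^{\epsilon}]$ moves each fitted parameter by at most $2\kappa^{2/3}K^{1/3}\epsilon$, whatever the graph, the sample sizes and the dimension. Both exponents are optimal, and we also find the optimal dependence on sample size imbalance. Moreover, the fit is Lipschitz in the $\ell_3$ norm of the log-weights with a constant free of $K$, and this fails in $\ell_p$ for every $p>3$. The proofs rest on an inequality for electrical networks. It also shows that such a change of conductances moves the hitting distribution of a random walk on $K$ vertices by at most $K^{1/3}\epsilon/2$ in total variation, where the classical entrywise bound is of order $K\epsilon$.
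\end{abstract}

\section{Introduction}

\paragraph{Laplacian regularized stratified models.}
A stratified model keeps one parameter $\theta_k\in\reals^n$ for each value $k=1,\dots,K$ of a categorical feature. An LRSM \cite{TBB} ties these parameters together along a weighted graph, by solving
\begin{equation}\label{eq:lrsm}
\mbox{minimize}\quad \sum_{k=1}^K f_k(\theta_k)+\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2 .
\end{equation}
Here $f_k=l_k+r$ is the sum of the local loss and the local regularizer, and $W$ is symmetric and nonnegative. We write $E$ for the set of pairs $e=\{i,j\}$ with $W_e>0$, and $\theta(W)$ for the solution.

\paragraph{Sensitivity to the weights.}
Cheng, Zhang, Agrawal and Boyd \cite{CZAB} propose to learn $W$ together with $\theta$. They motivate this by perturbing one edge at a stratum $o$ that has no data. If the parameter at the other end of the edge is much larger than the rest, then $\theta_o$ changes greatly relative to its own size.

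That effect comes from the ratio of two scales, and it disappears when the change is measured against the range of the local fits. A second effect remains. Every weight is inexact, and the errors can reinforce one another. This leads to our question.
\begin{quote}
\emph{To what relative accuracy must the weights be known in order to determine the fit? How does the answer depend on the number of strata and on the imbalance of their sample sizes?}
\end{quote}
The question concerns learned graphs as well as handmade ones. The terms that \cite{CZAB} add to \eqref{eq:lrsm} involve only $W$. Hence, for the convex losses studied here, every critical point of their joint problem has the form $(\theta(W),W)$.

\paragraph{Contributions.}
First, we show that relative errors of order $K^{-1/3}$ can change a zero-shot prediction by a constant (Theorem~\ref{thm:example}). Second, we prove that smaller errors cannot. More precisely, we give matching upper and lower bounds on the condition number of the fit, jointly in the number of strata, the local conditioning, the sample size imbalance and the dimension (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Third, we obtain a perturbation bound of optimal order for hitting distributions of reversible Markov chains (Theorem~\ref{thm:walk}).

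\section{Motivation: Accumulation of small errors}

Take scalar squared losses $f_k(\theta)=\frac{a_k}{2}(\theta-y_k)^2$, where $a_k$ is the sample size and $y_k$ is the sample mean. The solution of \eqref{eq:lrsm} satisfies
\begin{equation}\label{eq:average}
\theta_k=\frac{a_ky_k+\sum_jW_{kj}\theta_j}{a_k+\sum_jW_{kj}} .
\end{equation}
Consider the walk that, from $k$, moves to $j$ with probability proportional to $W_{kj}$ and stops with probability proportional to $a_k$. Then $\theta_o$ is the expected value of $y$ at the point where the walk from $o$ stops.

On a star with data-rich leaves, as in \cite{CZAB}, the walk makes essentially one choice. On a deeper graph it makes many. Informally, a bias $\epsilon$ in each choice becomes visible after $\epsilon^{-2}$ choices, and the graph needs about $\epsilon^{-1}$ strata per choice to keep the running total. This suggests that $\epsilon^{-3}$ strata are enough to amplify the bias to a constant. The following theorem, proved in Appendix~\ref{app:example}, confirms this.

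\begin{theorem}\label{thm:example}
For arbitrarily large $K$ there is a model with $K$ strata, scalar squared losses, means $y_k\in[-1,1]$, and a stratum $o$ without data, with the following property. There are two weightings $W,\widetilde W$ of one graph of maximum degree at most four such that
\[
\max_{e}\,|\log(\widetilde W_e/W_e)|\le 11K^{-1/3},\qquad \theta_o(W)=0,\qquad \theta_o(\widetilde W)>0.9 .
\]
\end{theorem}

\begin{remark}\label{rem:lp}
The graph has at most $2K$ edges, so the perturbation of the log-weights has $\ell_p$ norm at most $11K^{-1/3}(2K)^{1/p}$. This tends to zero for $p>3$. Thus for $p>3$ the fit has no modulus of continuity in $\ell_p$ that is uniform in $K$.
\end{remark}

\section{Our results}

\subsection{The condition number of the fit}

Problem \eqref{eq:lrsm} splits over connected components, so we take the graph to be connected. Fix a stratum $o$. We make the following assumptions.

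\begin{assumption}\label{as:curv}
Each $f_k$ is twice continuously differentiable. There are $\kappa\ge1$ and $a_1,\dots,a_K\ge0$, not all zero, such that $a_k\Id\preceq\nabla^2f_k\preceq\kappa a_k\Id$ everywhere.
\end{assumption}

\begin{assumption}\label{as:range}
There is a ball of radius $R$ that contains a minimizer $y_k$ of every $f_k$.
\end{assumption}

\begin{assumption}\label{as:imb}
We have $\sum_ka_k\le e^{\Lambda}a_o$, where $\Lambda\in[1,\infty]$. The value $\Lambda=\infty$ means that no condition is imposed.
\end{assumption}

The number $a_k$ plays the role of a sample size. A stratum with no data and no regularizer has $a_k=0$ and constant $f_k$. The number $\kappa$ compares curvatures only \emph{within} a stratum, so the Hessian of \eqref{eq:lrsm} may be arbitrarily ill-conditioned. Mean estimation has $\kappa=1$, while ridge regression and ridge-regularized logistic regression have finite $\kappa$. Nothing is assumed about the sizes of the weights.

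Under these assumptions \eqref{eq:lrsm} is strongly convex, and $\theta(W)$ is continuously differentiable by the implicit function theorem. Define the influence of an edge, and its $\ell_p$ aggregate, by
\[
J_e=\frac{\partial\theta_o}{\partial\log W_e}\in\reals^n,\qquad
S_p=\max_{\|u\|=1}\Big(\sum_{e\in E}|\langle u,J_e\rangle|^p\Big)^{1/p}.
\]
By duality, $S_1=\max_{\|s\|_\infty\le1}\|\sum_es_eJ_e\|$. This is the condition number of $\theta_o$ under relative errors in the weights. Its worst-case order turns out to be $R\tau_n$, where
\begin{equation}\label{eq:tau}
\tau_n=\begin{cases}
\min\big\{\kappa^{2/3}K^{1/3},\ \sqrt{\kappa\Lambda},\ K\big\}, & n=1,\\[2pt]
\min\big\{\kappa^{2/3}K^{1/3},\ \sqrt{\kappa\Lambda},\ \sqrt{\kappa K}\big\}, & n\ge2 .
\end{cases}
\end{equation}
The third entry of each minimum matters only when $\kappa>K$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:curv}--\ref{as:imb},
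\[
S_{3/2}\le 2R\kappa^{2/3},\qquad S_1\le 2R\tau_n .
\]
Consequently, if $\widetilde W_e=W_e\exp(\varepsilon_e)$ for any $\varepsilon\in\reals^E$, then
\begin{equation}\label{eq:global}
\|\theta_o(\widetilde W)-\theta_o(W)\|\le 2R\,\min\big\{\kappa^{2/3}\|\varepsilon\|_3,\ \tau_n\|\varepsilon\|_\infty\big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $K\ge14$, $\kappa\ge1$, $\Lambda\in[3,\infty]$ and $R>0$. There is a model with at most $K$ strata that satisfies Assumptions \ref{as:curv}--\ref{as:imb} and has $S_1\ge10^{-5}R\tau_n$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{remark}
For $K\ge\kappa$ and $\Lambda=\infty$, the models in Theorem~\ref{thm:lower} have at most $2K$ edges. By H\"older's inequality, the factor $\kappa^{2/3}$ in the bound on $S_{3/2}$ is therefore optimal too. These models have squared losses when $\kappa=1$ and nonquadratic losses when $\kappa>1$. Within the subclass of least squares models, the order $K^{1/3}$ is thus optimal, but we do not determine the best power of $\kappa$. Nonsmooth terms, such as an $\ell_1$ regularizer, are outside our assumptions.
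\end{remark}

\subsection{Statistical and random walk interpretations}

\paragraph{Scale imbalance and sample size imbalance.}
The two kinds of imbalance discussed in \cite{CZAB} act very differently. If the error is measured relative to $\|\theta_o\|$, scale imbalance enters \eqref{eq:global} linearly, through $R/\|\theta_o\|$. Sample size imbalance enters through the square root of its logarithm, and its effect saturates at $\kappa^{2/3}K^{1/3}$ or earlier. For example, in mean estimation, let $o$ hold at least one millionth of the data. Then changing every log-weight by up to $0.01$ moves $\theta_o$ by less than $0.075R$, on every graph. For fixed $\kappa$, the cube-root regime requires $o$ to hold no data, or a share of the data that is exponentially small in $K^{2/3}$.

\paragraph{Tuning and rounding.}
Suppose the edges are divided into groups, with one multiplicative hyperparameter per group. By \eqref{eq:global}, a grid of spacing $\delta/\tau_n$ in each log-hyperparameter reproduces, to within $\delta R$, every value of $\theta_o$ attainable in the range of the grid. Similarly, storing learned weights with $\log_2(\kappa^{2/3}K^{1/3}/\delta)+O(1)$ significant bits preserves all $K$ parameters to within $\delta R$.

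\paragraph{Hitting distributions.}
The inequality behind Theorem~\ref{thm:upper} is simplest for the random walk that moves from $i$ to $j$ with probability proportional to $W_{ij}$.

\begin{theorem}\label{thm:walk}
In a connected weighted graph with $K$ vertices, let $B$ be a nonempty set of vertices, let $B_1\subseteq B$, and let $o\notin B$. Let $p$ be the probability that the walk from $o$ first enters $B$ at a vertex of $B_1$. Then
\[
\sum_e\Big|\frac{\partial p}{\partial\log W_e}\Big|^{3/2}\le p(1-p),\qquad
\sum_e\Big|\frac{\partial p}{\partial\log W_e}\Big|\le(2K)^{1/3}\big(p(1-p)\big)^{2/3}.
\]
Hence multiplying the weights by factors in $[e^{-\epsilon},e^{\epsilon}]$ changes the hitting distribution on $B$ by at most $\frac12K^{1/3}\epsilon$ in total variation.
\end{theorem}

The first inequality is an equality when $o$ is the midpoint of a path with two equal edges, $B$ consists of the two ends, and $B_1$ is one end. The order $K^{1/3}$ is optimal: in Theorem~\ref{thm:example}, attach a vertex of $B$ by an edge of weight $a_k$ to each stratum with data. Theorem~\ref{thm:walk} applies in particular to the class scores of harmonic label propagation \cite{ZGL}, which are hitting probabilities.

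\section{Comparison with existing work}

\paragraph{Stratified models.}
Theorem~1 of \cite{CZAB} gives a necessary condition on the error in one weight for a zero-shot fit to remain accurate. It gives no upper bound on sensitivity and does not treat simultaneous errors. For harmonic extension with fixed boundary values, Guha \cite[\S7.4]{Guha} studies the same relative perturbations as we do, and proves a stability estimate in the energy norm. An estimate in that norm does not by itself give a weight-independent bound at a given stratum.

\paragraph{Entrywise perturbation of Markov chains.}
O'Cinneide \cite{OC} showed that changing the transition probabilities of a $K$-state chain by factors $e^{\pm\epsilon}$ changes its stationary probabilities by factors $e^{\pm O(K\epsilon)}$. Thiede, Van Koten and Weare \cite{TVW} give refinements that depend on the chain. The same estimate holds for hitting probabilities, because the matrix-forest theorem \cite{Chaiken} expresses them as ratios of polynomials with nonnegative coefficients and degree less than $K$. If the two directions of an edge may be perturbed separately, the resulting additive bound $O(K\epsilon)$ is attained by a biased walk on a path. Theorem~\ref{thm:walk} shows that symmetric weights reduce the exponent from $1$ to $1/3$.

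\paragraph{Changes of conductance.}
Small changes of conductance can bias the harmonic measure of a tree. This is used in the instability examples of \cite{DP,HP}, and on a binary tree it gives an amplification of order $\sqrt{\log K}$. Localization theorems for electrical flows \cite{SRS,GNS} bound the spectral norm of the absolute transfer current matrix by $O(\log K)$. They control an average over sources, whereas we consider the worst source.

\paragraph{Other cube-root laws.}
The count of $\epsilon^{-2}$ layers of width $\epsilon^{-1}$ underlies the block stacks of Paterson and Zwick \cite{PZ}. An exponent $1/3$ also occurs in the space complexity of the coin problem \cite{BGZ}. The closest argument to ours is the upper bound on overhang of Paterson, Peres, Thorup, Winkler and Zwick \cite[\S5.2]{PPTWZ}. They track both the variance and the \emph{spread} $\frac12\E|X-X'|$ of a distribution under mean-preserving local moves, where $X$ and $X'$ are independent samples. We take this pair of potentials from them.

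\paragraph{What is new here.}
A sequence of mean-preserving moves describes a walk that never turns back. On a general graph, a harmonic function is not a martingale along the electrical current, so that argument does not apply. Our main new step is Lemma~\ref{lem:spread}, which gives a spread inequality on every network. We then pass from edges to vertices, and from harmonic functions to nonlinear vector-valued fits, with the optimal loss in $\kappa$. Along the way we use three standard tools: the adjoint formula for network sensitivities \cite{DR}, a discrete form of Kato's inequality \cite{Kato}, and an entropy estimate for the Green function, which yields the term $\sqrt{\kappa\Lambda}$. To our knowledge, neither the $\ell_{3/2}$ bound nor the order $K^{1/3}$ was known for this problem, even for scalar squared losses.

\section{Analysis: A spread inequality for electrical networks}\label{sec:spread}

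For a scalar or vector function $x$ on the vertices of a weighted graph, write $(Lx)_k=\sum_jW_{kj}(x_k-x_j)$. For an edge $e=\{i,j\}$ with a fixed orientation, write $\Delta_ex=x_i-x_j$.

\begin{assumption}\label{as:net}
The vertices of a finite weighted graph, not necessarily connected, are partitioned into $V$ and $B$, with $o\in V$. Two real functions $g$ and $x$ on the vertices satisfy $g=0$ on $B$ and
\[
0<g_k\le g_o,\qquad (Lg)_k=\one_{k=o},\qquad (Lx)_k=0\qquad(k\in V).
\]
\end{assumption}

Thus $g$ is the voltage of a unit current from $o$ to $B$, and $x$ is harmonic on $V$. Put
\[
I_e=W_e|\Delta_eg|,\qquad \omega_b=-(Lg)_b\quad(b\in B),\qquad
D=\frac12\sum_{b,b'\in B}\omega_b\omega_{b'}|x_b-x_{b'}| .
\]
Here $I_e$ is the current through $e$, the probability vector $\omega$ records where the current exits, and $D$ is the spread of the boundary values. The influence of $e$ on $x_o$ has size $I_e|\Delta_ex|$.

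\begin{lemma}\label{lem:spread}
Under Assumption~\ref{as:net}, $\ \sum_eI_e^2\,|\Delta_ex|\le D$.
\end{lemma}

\begin{lemma}\label{lem:cube}
Under Assumption~\ref{as:net}, let $F$ be a set of edges with at most $K$ endpoints in total, and let $Q_F=\sum_{e=\{i,j\}\in F}W_e(g_i+g_j)(\Delta_ex)^2$. Then
\[
\sum_{e\in F}\big(I_e|\Delta_ex|\big)^{3/2}\le\sqrt{Q_FD},\qquad
\sum_{e\in F}I_e|\Delta_ex|\le(2KQ_FD)^{1/3}.
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Cut the network at voltage $t$, and consider the distribution of $x$ on the cut, weighted by current. As $t$ decreases, some atoms of this distribution may move inward. Harmonicity above the cut nevertheless forces the spread to grow fast enough to pay for the motion of every atom. Integrating in $t$ gives Lemma~\ref{lem:spread}. Cauchy--Schwarz then gives the $\ell_{3/2}$ bound, and Carath\'eodory's theorem reduces the $\ell_1$ bound to the case of $2K$ edges. Complete proofs are in Appendix~\ref{app:spread}.
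\end{proof}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

Fix an integer $\ell\ge2$ and put $m=50\ell^2$. Let $X_t$ be the walk on the integers that starts at $0$, steps by $\pm1$ with probabilities proportional to $e^{\pm\epsilon}$, and stays put once it reaches $\pm\ell$. The strata are the pairs $(t,s)$ with $0\le t\le m$ for which $X_t=s$ is possible, and $o=(0,0)$. Thus
\[
m<K\le(2\ell+1)(m+1)\le153\ell^3 .
\]

Let $\lambda$ be a large integer. For $t<m$ and $|s|<\ell$, join $(t,s)$ to $(t+1,s\pm1)$ with weights $\lambda^te^{\pm\epsilon}$. For $t<m$ and $|s|=\ell$, join $(t,s)$ to $(t+1,s)$ with weight $\lambda^t$. All degrees are at most four. Give stratum $(m,s)$ the sample size $\lambda^m$ and the mean $s/\ell$, and give the other strata no data. Let $W$ be the weights for $\epsilon=0$, and $\widetilde W$ the weights for $\epsilon=2/\ell\le11K^{-1/3}$.

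The symmetry $s\mapsto-s$ gives $\theta_o(W)=0$. Now take $\epsilon=2/\ell$ and let $\lambda\to\infty$ with $\ell$ fixed. The walk associated with \eqref{eq:average} moves to an earlier layer with probability $O(1/\lambda)$ at each step. With probability tending to one, it therefore makes $m$ forward steps and stops. Hence $\theta_o(\widetilde W)\to\E X_m/\ell$.

Let $T$ be the time at which $X$ reaches $\pm\ell$. The gambler's ruin formula and Wald's identity give
\[
\E X_T/\ell=\tanh(\epsilon\ell)=\tanh2,\qquad \E T=\frac{\ell\tanh(\epsilon\ell)}{\tanh\epsilon}\le\ell^2 .
\]
So $T>m$ has probability at most $1/50$, and $\E X_m/\ell\ge\tanh2-2/50>0.92$. Any sufficiently large $\lambda$ proves the theorem. \qed

\section{Proofs of Lemmas \ref{lem:spread} and \ref{lem:cube} and Theorem \ref{thm:walk}}\label{app:spread}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Orient each edge with $I_e>0$ as $e=(i,j)$ with $g_i>g_j$. For $t\in[g_j,g_i]$ define
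\[
x_e(t)=x_i+\frac{g_i-t}{g_i-g_j}(x_j-x_i),\qquad P_e=W_e(x_j-x_i)=-I_e\,x_e'(t).
\]
For $t\in(0,g_o)$ that is not a value of $g$, let $U_t=\{k:g_k>t\}\subseteq V$, and let $C_t$ be the set of edges leaving $U_t$. Summing $Lg$ over $U_t$ gives $\sum_{e\in C_t}I_e=1$. So
\[
\mu_t=\sum_{e\in C_t}I_e\,\delta_{x_e(t)}
\]
is a probability measure. Its spread is
\[
D(t)=\frac12\sum_{e,d\in C_t}I_eI_d\,|x_e(t)-x_d(t)| .
\]
When $t$ decreases through a value $g_k\in(0,g_o)$, the edges entering $k$ are replaced by those leaving $k$. The two groups carry the same total current, and at $t=g_k$ both sit at $x_k$. Hence $D(t)$ extends to a continuous, piecewise linear, nonnegative function on $[0,g_o]$. As $t\downarrow0$, the measure $\mu_t$ tends to $\sum_b\omega_b\delta_{x_b}$, so $D(0)=D$.

We claim that for every nondecreasing $\phi:\reals\to\reals$,
\begin{equation}\label{eq:cut}
\sum_{e\in C_t}P_e\,\phi(x_e(t))\ge0 .
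\end{equation}
Indeed, $x$ is harmonic on $U_t$, so $\sum_{i\in U_t}\phi(x_i)(Lx)_i=0$. Separating the edges inside $U_t$ from those in $C_t$, this says
\[
\sum_{e=(i,j)\in C_t}P_e\,\phi(x_i)=\sum_{\{i,j\}\subseteq U_t}W_{ij}(x_i-x_j)\big(\phi(x_i)-\phi(x_j)\big)\ge0 .
\]
Also $x_e(t)-x_i$ has the sign of $P_e$, so $P_e\phi(x_e(t))\ge P_e\phi(x_i)$. This proves \eqref{eq:cut}.

Now exclude the finitely many $t$ at which two of the functions $x_e$ with different slopes meet. Fix $d\in C_t$ and put $c=x_d(t)$. With $\sgn0=0$, both functions $\phi(s)=\sgn(s-c)\pm\one_{s=c}$ are nondecreasing. Applying \eqref{eq:cut} to each gives
\begin{equation}\label{eq:pay}
\sum_{e\in C_t}P_e\sgn\big(x_e(t)-x_d(t)\big)\ \ge\ \Big|\sum_{e\in C_t:\ x_e(t)=c}P_e\Big|\ \ge\ |P_d| .
\end{equation}
The last step holds because the edges in the middle sum have equal slopes, so their $P_e$ have the same sign.

Differentiate $D(t)$, use the symmetry between $e$ and $d$, and apply \eqref{eq:pay}:
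\[
-D'(t)=\sum_{d\in C_t}I_d\sum_{e\in C_t}P_e\sgn\big(x_e(t)-x_d(t)\big)\ge\sum_{d\in C_t}I_d|P_d| .
\]
An edge $d$ belongs to $C_t$ for a set of $t$ of length $|\Delta_dg|$. Integrating over $(0,g_o)$ gives
\[
D\ge D(0)-D(g_o)\ge\sum_dI_d|P_d|\,|\Delta_dg|=\sum_dI_d^2\,|\Delta_dx| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Since $g\ge0$, we have $I_e\le W_e(g_i+g_j)$. By Cauchy--Schwarz and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:cs}
\sum_{e\in F}(I_e|\Delta_ex|)^{3/2}\le\Big(\sum_{e\in F}I_e|\Delta_ex|^2\Big)^{1/2}\Big(\sum_{e\in F}I_e^2|\Delta_ex|\Big)^{1/2}\le\sqrt{Q_FD}.
\end{equation}
Put $T_F=\sum_{e\in F}W_e|\Delta_eg||\Delta_ex|$. If $F$ has at most $2K$ edges, H\"older's inequality and \eqref{eq:cs} give $T_F\le(2KQ_FD)^{1/3}$.

In general, hold the functions $g$ and $x$ fixed, and let $L_F$ be the part of $L$ that comes from $F$. The vector $(L_Fg,\,L_Fx,\,Q_F,\,T_F)$ is linear in $(W_e)_{e\in F}$. Each of $L_Fg$ and $L_Fx$ is supported on the endpoints of $F$ and sums to zero. So the vector lies in a space of dimension at most $2(K-1)+2=2K$. By Carath\'eodory's theorem for cones, the same vector is produced by nonnegative weights on $F$ of which at most $2K$ are nonzero. Substituting these weights preserves $Lg$ and $Lx$ at every vertex. It therefore preserves Assumption~\ref{as:net} and the values of $D$, $Q_F$ and $T_F$, and the previous case applies.
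\end{proof}

We will also need an identity. On any weighted graph, for scalar $g$ and vector-valued $x$,
\begin{equation}\label{eq:Q}
Q(x):=\sum_{e=\{i,j\}}W_e(g_i+g_j)\|\Delta_ex\|^2=2\sum_kg_k\langle x_k,(Lx)_k\rangle-\sum_k(Lg)_k\|x_k\|^2 .
\end{equation}
To see this, multiply $\sum_jW_{kj}\|x_k-x_j\|^2=2\langle x_k,(Lx)_k\rangle-(L\|x\|^2)_k$ by $g_k$, sum over $k$, and use the symmetry of $L$.

\begin{proof}[Proof of Theorem \ref{thm:walk}]
Let $V$ be the component of $o$ after $B$ is removed. Vertices outside $V\cup B$ do not affect $p$, so we delete them. Let $g$ be the voltage of the unit current from $o$ to $B$. Let $x$ be harmonic on $V$ and equal to the indicator of $B_1$ on $B$. Then $x_o=p$, and Assumption~\ref{as:net} holds by the maximum principle.

Let a dot denote $\partial/\partial\log W_e$. We have $\dot x=0$ on $B$ and $L\dot x=-\dot Lx$ on $V$. Hence
\[
\dot p=\langle Lg,\dot x\rangle=\langle g,L\dot x\rangle=-W_e\,\Delta_eg\,\Delta_ex .
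\]
From $\langle Lg,x\rangle=\langle g,Lx\rangle=0$ we get $\omega(B_1)=p$, so $D=p(1-p)$. By \eqref{eq:Q}, $Q(x)=p-p^2$. Lemma~\ref{lem:cube}, with $F$ the set of all edges, gives both inequalities.

Finally, $(2K)^{1/3}(p(1-p))^{2/3}\le\frac12K^{1/3}$. Integrate along the segment between the two vectors of log-weights, and maximize over $B_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Translate the parameters so that $\|y_k\|\le R$ for all $k$. Let $A=\mathbf{diag}(a_1,\dots,a_K)$. The matrix $L+A$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. With $\one_o$ the indicator vector of $o$, put
\begin{equation}\label{eq:green}
g=(L+A)^{-1}\one_o,\qquad\omega_k=a_kg_k,\qquad I_e=W_e|\Delta_eg| .
\end{equation}
Then $Lg=\one_o-\omega$, so $\omega$ is a probability vector. The maximum principle gives $0<g_k\le g_o$. In this appendix, $Q$ is the form \eqref{eq:Q} on the graph of strata.

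\paragraph{Step 1. Energy of the fit.}
Averaging the Hessian between $y_k$ and $\theta_k$ gives $\nabla f_k(\theta_k)=a_kM_k(\theta_k-y_k)$, where $M_k$ is symmetric and $\Id\preceq M_k\preceq\kappa\Id$. (Take $M_k=\Id$ if $a_k=0$.) The optimality condition becomes
\begin{equation}\label{eq:opt}
(L\theta)_k=a_kM_k(y_k-\theta_k)=a_k(z_k-\theta_k),\qquad z_k:=y_k+(M_k-\Id)(y_k-\theta_k).
\end{equation}
Write $\|w\|_M^2=\langle w,Mw\rangle$, so that $2\langle\theta,M(y-\theta)\rangle=\|y\|_M^2-\|\theta\|_M^2-\|y-\theta\|_M^2$. Then \eqref{eq:Q} gives
\[
Q(\theta)=\sum_k\omega_k\Big(\|y_k\|_{M_k}^2-\|\theta_k\|_{M_k}^2-\|y_k-\theta_k\|_{M_k}^2+\|\theta_k\|^2\Big)-\|\theta_o\|^2 .
\]
Since $\Id\preceq M_k\preceq\kappa\Id$, it follows that
\begin{equation}\label{eq:energy}
Q(\theta)+\sum_k\omega_k\|y_k-\theta_k\|_{M_k}^2\le\kappa R^2 .
\end{equation}
The function $(s-1)^2/s$ increases on $[1,\infty)$, so $(M_k-\Id)^2\preceq\frac{(\kappa-1)^2}{\kappa}M_k$. By \eqref{eq:energy} and Minkowski's inequality, $(\sum_k\omega_k\|z_k\|^2)^{1/2}\le R+(\kappa-1)R$. Therefore
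\begin{equation}\label{eq:Dz}
D_z:=\frac12\sum_{k,l}\omega_k\omega_l\|z_k-z_l\|\le\sum_k\omega_k\|z_k\|\le\kappa R .
\end{equation}

\paragraph{Step 2. Reduction to the scalar current.}
Fix a unit vector $u$, and let $H_k=\nabla^2f_k(\theta_k)$. Let $v_1,\dots,v_K\in\reals^n$ solve the adjoint system
\begin{equation}\label{eq:adjoint}
H_kv_k+(Lv)_k=\one_{k=o}\,u .
\end{equation}
Differentiate $\nabla f_k(\theta_k)+(L\theta)_k=0$ with respect to $\log W_e$ and pair the result with $v$. This gives
\begin{equation}\label{eq:J}
\langle u,J_e\rangle=-W_e\langle\Delta_ev,\Delta_e\theta\rangle .
\end{equation}

Let $d_k=\sum_jW_{kj}$. By \eqref{eq:adjoint},
\[
(a_k+d_k)\|v_k\|\le\|(H_k+d_k\Id)v_k\|\le\sum_jW_{kj}\|v_j\|+\one_{k=o}.
\]
Since $(L+A)^{-1}$ has positive entries, $\|v_k\|\le g_k$. Write $v_k=g_k\psi_k$, so that $\|\psi_k\|\le1$ and
\begin{equation}\label{eq:product}
\Delta_ev=\Delta_eg\,\frac{\psi_i+\psi_j}{2}+\frac{g_i+g_j}{2}\,\Delta_e\psi .
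\end{equation}
Pair \eqref{eq:adjoint} with $\psi$, and use \eqref{eq:product}, $H_k\succeq a_k\Id$ and $Lg=\one_o-\omega$:
\begin{align*}
\langle u,\psi_o\rangle
&=\sum_kg_k\langle\psi_k,H_k\psi_k\rangle+\frac12\sum_eW_e\,\Delta_eg\,\Delta_e(\|\psi\|^2)+\frac12Q(\psi)\\
&\ge\frac12\sum_k\omega_k\|\psi_k\|^2+\frac12\|\psi_o\|^2+\frac12Q(\psi).
\end{align*}
Hence $Q(\psi)\le2\|\psi_o\|-\|\psi_o\|^2\le1$. Substituting \eqref{eq:product} in \eqref{eq:J} gives
\begin{equation}\label{eq:split}
|\langle u,J_e\rangle|\le I_e\|\Delta_e\theta\|+\rho_e,\qquad\rho_e:=\tfrac12W_e(g_i+g_j)\|\Delta_e\psi\|\,\|\Delta_e\theta\| .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:energy},
\begin{equation}\label{eq:rho}
\|\rho\|_{3/2}\le\|\rho\|_1\le\tfrac12\sqrt{Q(\psi)Q(\theta)}\le\tfrac12\sqrt\kappa\,R .
\end{equation}

\paragraph{Step 3. The $\ell_{3/2}$ bound and the cube root.}
For each $k$ with $a_k>0$, attach a new vertex $k'$ to $k$ by an edge of weight $a_k$. Let $B$ be the set of new vertices, and set $g=0$ on $B$. For $\xi\in\reals^n$, put $x_k=\langle\xi,\theta_k\rangle$ and $x_{k'}=\langle\xi,z_k\rangle$. By \eqref{eq:green} and \eqref{eq:opt}, the enlarged graph satisfies Assumption~\ref{as:net}, with exit probability $\omega_k$ at $k'$. Take $F=E$, and write $Q^\xi$ and $D^\xi$ for the quantities $Q_F$ and $D$ of \S\ref{sec:spread}.

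Let $\xi$ be a standard Gaussian vector and let $\gamma=\sqrt{2/\pi}$. Then $\E|\langle\xi,w\rangle|=\gamma\|w\|$ for all $w$, so $\E D^\xi=\gamma D_z$. Also $\E Q^\xi=Q(\theta)$. Averaging Lemma~\ref{lem:spread} gives $\sum_{e\in E}I_e^2\|\Delta_e\theta\|\le D_z$. Cauchy--Schwarz, used as in \eqref{eq:cs}, together with \eqref{eq:energy} and \eqref{eq:Dz}, yields
\[
\Big(\sum_{e\in E}(I_e\|\Delta_e\theta\|)^{3/2}\Big)^{2/3}\le(Q(\theta)D_z)^{1/3}\le\kappa^{2/3}R .
\]
With \eqref{eq:split} and \eqref{eq:rho}, this proves the bound on $S_{3/2}$.

Put $T=\sum_{e\in E}I_e\|\Delta_e\theta\|$, so that $S_1\le T+\frac12\sqrt\kappa R$. Averaging Lemma~\ref{lem:cube} and applying H\"older's inequality gives
\[
\gamma T\le(2K)^{1/3}\,\E\big[(Q^\xi D^\xi)^{1/3}\big]\le\big(2K\,Q(\theta)\,\gamma D_z\big)^{1/3}.
\]
Thus $T\le\pi^{1/3}\kappa^{2/3}K^{1/3}R$. Since $\pi^{1/3}<3/2$, we get $S_1\le2R\kappa^{2/3}K^{1/3}$.

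\paragraph{Step 4. The remaining terms.}
By Cauchy--Schwarz and \eqref{eq:energy},
\[
T^2\le\kappa R^2\,Z,\qquad Z:=\sum_{e\in E}I_e\,\frac{|\Delta_eg|}{g_i+g_j}.
\]
Every edge with $I_e>0$ leaves one of the at most $K-1$ nontrivial superlevel sets of $g$. The total current on the edges leaving such a set is the sum of $Lg$ over the set, which is at most one. Hence
\begin{equation}\label{eq:length}
Z\le\sum_{e\in E}I_e\le K-1 .
\end{equation}
If $\Lambda<\infty$, use $|g_i-g_j|/(g_i+g_j)\le\frac12|\log g_i-\log g_j|$, Jensen's inequality and $a_og_o=\omega_o\le1$:
\[
2Z\le\sum_eW_e\,\Delta_eg\,\Delta_e\log g=\sum_k\omega_k\log\frac{g_o}{g_k}\le\log\Big(g_o\sum_ka_k\Big)\le\Lambda .
\]
Since $K,\Lambda\ge1$, these two estimates give $S_1\le2R\sqrt{\kappa\min\{K,\Lambda\}}$.

Now let $n=1$. Then \eqref{eq:opt} is \eqref{eq:average} with $a_kM_k$ in place of $a_k$, so $|\theta_k|\le R$. For $u=1$, the function $v$ is the Green function \eqref{eq:green} with $H_k$ in place of $a_k$. So the argument for \eqref{eq:length} gives $\sum_eW_e|\Delta_ev|\le K-1$. By \eqref{eq:J}, $S_1\le2RK$.

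This proves $S_1\le2R\tau_n$ in all cases. The assumptions do not involve the values of the weights, so both derivative bounds hold along the whole segment from $\log W$ to $\log\widetilde W$. Integrating and applying H\"older's inequality proves \eqref{eq:global}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Replacing $f_k(\theta)$ by $R^2f_k(\theta/R)$ multiplies the fit by $R$, so we may take $R=1$. We first choose a network and a function on it. We then construct losses for which this function is the fit.

\subsection{The network}

\begin{lemma}\label{lem:network}
Let $\ell\ge3$ and $m\ge\ell^2/10$ be integers, let $0<\beta\le1$ and $\alpha>0$, and put $\Gamma=80m/(\beta\ell^2)$. There are a connected weighted graph with $1+(m+1)\ell$ vertices and $(2m+1)\ell$ edges, a vertex $o$, numbers $a_k>0$, and a real function $x$ such that, in the notation \eqref{eq:green},
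\[
|x_k|\le\alpha,\qquad|(Lx)_k|\le\alpha\Gamma a_k,\qquad\sum_ka_k\le3e^{2\beta m}a_o,\qquad\sum_eI_e|\Delta_ex|\ge\frac{\alpha m}{2\ell}.
\]
\end{lemma}

\begin{proof}
The vertices are $o$ and the pairs $(t,s)$ with $0\le t\le m$ and $s\in\mathbf Z/\ell\mathbf Z$. Prescribe the voltages $g_o=1$ and $g_{(t,s)}=e^{-\beta(t+1)}$. Prescribe the edges and their currents by
\[
o\to(0,s):\ \ I_e=\frac2{3\ell},\qquad\quad(t-1,s)\to(t,s\pm1):\ \ I_e=\frac{m-t+1}{6m\ell}\quad(1\le t\le m),
\]
and set $W_e=I_e/|\Delta_eg|$. Comparing inflow and outflow gives $Lg=\one_o-\omega$, where
\[
\omega_o=\frac13,\qquad\omega_{(0,s)}=\frac1{3\ell},\qquad\omega_{(t,s)}=\frac1{3m\ell}\quad(t\ge1).
\]
Set $a_k=\omega_k/g_k$. Then \eqref{eq:green} holds, $a_o=1/3$, and $\sum_ka_k\le e^{\beta(m+1)}\le e^{2\beta m}$.

Define $x_o=0$ and $x_{(t,s)}=\alpha\cos(2\pi s/\ell)$. Then $(Lx)_o=0$. For either endpoint $k$ of an edge $e$, we have $W_eg_k\le I_e/(1-e^{-\beta})\le2I_e/\beta$. At $k=(0,s)$ this gives
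\[
\frac{|(Lx)_k|}{a_k}=\frac{g_k|(Lx)_k|}{\omega_k}\le3\ell\cdot\frac2\beta\Big(\frac{2\alpha}{3\ell}+2\cdot\frac{2\alpha}{6\ell}\Big)=\frac{8\alpha}\beta\le\alpha\Gamma .
\]
At $k=(t,s)$ with $t\ge1$, the neighbors come in pairs $s\pm1$ with equal weights. So $(Lx)_k=d_k(1-\cos(2\pi/\ell))x_k$, where $d_k=\sum_jW_{kj}$. There are at most four edges at $k$, each with $I_e\le1/(6\ell)$, so $d_kg_k\le4/(3\beta\ell)$. Hence
\[
\frac{|(Lx)_k|}{a_k}\le3m\ell\cdot\frac4{3\beta\ell}\cdot\frac{2\pi^2}{\ell^2}\,\alpha\le\alpha\Gamma .
\]
Finally, on each layer $x$ has maximum $\alpha$ and minimum at most $-\alpha/2$. Its variation around the cycle is therefore at least $3\alpha$, and the edges between two consecutive layers satisfy $\sum|\Delta_ex|\ge6\alpha$. Thus
\[
\sum_eI_e|\Delta_ex|\ge6\alpha\sum_{t=1}^m\frac{m-t+1}{6m\ell}\ge\frac{\alpha m}{2\ell}.\qedhere
\]
\end{proof}

\subsection{The losses}

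\begin{lemma}\label{lem:loss}
Let $\bar\theta,y,q\in\reals^n$ and $\zeta=q-(y-\bar\theta)$. Suppose that
\begin{equation}\label{eq:feasible}
\|\zeta\|^2\le\frac{\kappa-1}2\,\langle\zeta,y-\bar\theta\rangle .
\end{equation}
Then there is a $C^2$ function $h$, minimized at $y$, with $\Id\preceq\nabla^2h\preceq\kappa\Id$, $\nabla h(\bar\theta)=-q$ and $\nabla^2h(\bar\theta)=\Id$.
\end{lemma}

\begin{proof}
If $\zeta=0$, take $h(\theta)=\frac12\|\theta-y\|^2$. Otherwise let $w=\zeta/\|\zeta\|$ and $s_0=\langle w,y-\bar\theta\rangle$. By \eqref{eq:feasible}, $s_0>0$ and $2\|\zeta\|/s_0\le\kappa-1$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=(2\|\zeta\|/s_0)\min\{1,|s|/s_0\}$, so that $\varphi'(s_0)=\|\zeta\|$. Put
\[
h(\bar\theta+\xi)=\tfrac12\|\xi\|^2-\langle q,\xi\rangle+\varphi(\langle w,\xi\rangle).
\]
The conditions on the Hessian and at $\bar\theta$ are immediate, and $\nabla h(y)=(y-\bar\theta)-q+\zeta=0$.
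\end{proof}

We use the lemma as follows. Given a network and a function $\bar\theta$ on it, take $q_k=(L\bar\theta)_k/a_k$. Choose points $y_k$ in the unit ball that satisfy \eqref{eq:feasible}, and put $f_k=a_kh_k$. Then Assumptions \ref{as:curv} and \ref{as:range} hold. Since $\nabla f_k(\bar\theta_k)+(L\bar\theta)_k=0$, the fit is $\bar\theta$, and its local Hessians are $H_k=a_k\Id$.

\subsection{Choice of parameters}

\paragraph{Case $n=1$.}
Write $\tau=\tau_1\ge1$, and apply Lemma~\ref{lem:network} with
\[
\ell=\max\Big\{3,\Big\lfloor\frac\tau{32\kappa}\Big\rfloor\Big\},\quad
m=\Big\lceil\frac{\tau\ell}{32}\Big\rceil,\quad
\beta=\min\Big\{1,\frac\Lambda{5m}\Big\},\quad
\alpha=\min\Big\{\frac12,\frac\kappa{4\Gamma}\Big\}.
\]
The number of vertices is at most $1+2\ell+\tau\ell^2/32$. If $\ell=3$, then $m\ge1\ge\ell^2/10$, and this number is at most $7+9K/32\le K$. If $\ell>3$, then $\tau/32\ge\kappa\ell$. In that case $m\ge\ell^2$, and the number is at most $2(\tau/32)^3/\kappa^2\le K$. Assumption~\ref{as:imb} holds because $3e^{2\Lambda/5}\le e^\Lambda$.

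Take $\bar\theta=x$ and $y_k=x_k+2q_k/(\kappa+1)$. Then \eqref{eq:feasible} holds with equality. Since $|q_k|\le\alpha\Gamma\le\kappa/4$, we have $|y_k|\le1$. The solution of \eqref{eq:adjoint} for $u=1$ is $v=g$, so \eqref{eq:J} gives
\[
S_1=\sum_eI_e|\Delta_ex|\ge\frac{\alpha m}{2\ell}=\min\Big\{\frac m{4\ell},\ \frac{\kappa\ell}{640},\ \frac{\kappa\Lambda\ell}{3200\,m}\Big\}.
\]
Here $\tau/32\le m/\ell\le\tau$, $\kappa\ell\ge\tau/64$ and $\kappa\Lambda\ge\tau^2$. Hence $S_1\ge\tau/40960$.

\paragraph{Case $n\ge2$ and $\kappa\le K$.}
Here $\tau_n=\tau_1$. Use the preceding model in the first coordinate, and add to $f_k$ the squares of the other coordinates, each multiplied by $a_k/2$.

\paragraph{Case $n\ge2$ and $\kappa>K$.}
Here $\tau_n=\sqrt{\kappa\min\{K,\Lambda\}}$. By the same padding, it suffices to treat $n=2$. Apply Lemma~\ref{lem:network} with
\[
\ell=3,\qquad\beta=\frac15,\qquad m=\big\lfloor\min\{\Lambda,K/14\}\big\rfloor,\qquad\alpha=10^{-3}\sqrt{\kappa/m}.
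\]
Then $1\le m\le\kappa$ and $\Gamma\le45m$. Put $z_k=x_k+(Lx)_k/a_k$ and $\sigma=(\kappa-1)/16\ge\kappa/18$. From $|z_k|\le46m\alpha$ we get
\begin{equation}\label{eq:small}
|z_k|\le\sigma,\qquad|z_kx_k|\le\sigma/4 .
\end{equation}

Take two copies of the network, with vertices $(k,\pm)$ and the same numbers $a_k$. Join $(k,+)$ to $(k,-)$ by an edge of weight $(\sigma+\frac12)a_k$. The target stratum is $(o,+)$. There are $6m+8\le14m\le K$ strata. Assumption~\ref{as:imb} holds because $6e^{2\Lambda/5}\le e^\Lambda$ for $\Lambda\ge3$.

Set $\bar\theta_{k,\pm}=(x_k,\pm\frac12)$ and $y_{k,\pm}=(0,\pm1)$. Then $q_{k,\pm}=(z_k-x_k,\pm(\sigma+\frac12))$, so $\zeta=(z_k,\pm\sigma)$. By \eqref{eq:small},
\[
\|\zeta\|^2\le2\sigma^2\le8\sigma\Big(\frac\sigma2-z_kx_k\Big)=\frac{\kappa-1}2\,\langle\zeta,y_{k,\pm}-\bar\theta_{k,\pm}\rangle ,
\]
which is \eqref{eq:feasible}.

Vary the log-weights of both copies of each edge $e$ at rate $s_e=-\sgn(\Delta_eg\,\Delta_ex)$, and keep the joining edges fixed. All local Hessians at the fit equal $a_k\Id$. The derivative of the fit is therefore $(\dot x_k,0)$ on both copies, where $(L+A)\dot x=-\dot Lx$ on a single copy. Pairing this equation with $g$ gives $\dot x_o=\sum_eI_e|\Delta_ex|$. Since $m\ge\min\{K,\Lambda\}/28$, we conclude that
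\[
S_1\ge\frac{\alpha m}6=\frac{\sqrt{\kappa m}}{6000}\ge10^{-5}\,\tau_n .
\]
This completes the proof. \qed

\end{document}
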